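\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PR}{\mathbb P^{(n)}}
\newcommand{\EX}{\mathbb E^{(n)}}

\title{A short proof of the asymptotics for sparse exponential\\ random graphs with negative parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the asymptotics found by Yin and Zhu for exponential random graphs whose parameters are fixed negative constants times a sequence $\alpha_n\to\infty$. The one- and two-edge probabilities come from inserting edges into the graph, and the log partition function from one application of Jensen's inequality. No large deviation theory is used. The proof covers the edge density together with any fixed subgraphs having at least two edges each, and gives the limits of Yin and Zhu under the sole growth condition $\alpha_n=o(n)$. The same two estimates yield their results for directed graphs with outward stars.

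\medskip
\noindent\textit{AMS subject classifications.} Primary 05C80; secondary 60C05, 82B20.

\noindent\textit{Keywords.} Sparse random graphs, exponential random graphs, partition function.
\end{abstract}

\section{Introduction}

An exponential random graph is obtained by giving each graph $G$ on $n$ vertices a weight $w(G)$, the exponential of a linear combination of subgraph densities, and sampling according to
\begin{equation}\label{law}
\PR(G)=\frac{w(G)}{Z_n},\qquad Z_n=\sum_G w(G).
\end{equation}
The edges are dependent, and the partition function $Z_n$ rarely has a closed form. The first questions about a large graph of this kind are therefore how likely a few given edges are to be present, and how $\log Z_n$ behaves.

For fixed parameters, Chatterjee and Diaconis \cite{CDi} reduced the second question to a variational problem. Its optimizers were studied by Radin and Yin \cite{RY}, Aristoff and Zhu \cite{AZ}, and Yin \cite{Y16}, among others. The nonlinear large deviation theory of Chatterjee and Dembo \cite{CDe} allows the parameters to grow slowly with $n$, which makes some sparse models accessible. See Eldan and Gross \cite{EG} and Cook and Dembo \cite{CoD} for later developments.

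Yin and Zhu \cite{YZ} considered parameters $\alpha_n\beta_p$ with all $\beta_p<0$ and $\alpha_n\to\infty$. Write $q=e^{2\alpha_n\beta_1}$, where $\beta_1$ belongs to the edge density. For the edge-star model they proved that $\log Z_n\sim n^2q/2$, under a condition that requires $n^{1/5}q\to\infty$. Their proof combines the Chatterjee--Dembo theorem, the reduction of the variational problem for stars to one variable, and an analysis of the optimizer. For general subgraphs they showed that one edge, and two adjacent edges, have probabilities asymptotic to $q$ and $q^2$ when $n^2q\to0$ and $\alpha_n=o(n)$. That proof is elementary, but it estimates a numerator and a denominator separately and relies on the graph being empty with high probability. We replace these arguments by two inequalities, each proved in a few lines. They give all three limits throughout the range $\alpha_n\to\infty$, $\alpha_n=o(n)$, provided each subgraph other than the edge has at least two edges.

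The tools are classical. We write the model as a lattice gas with bounded total interaction at each site, following Yin \cite{Y12}. The insertion identity \eqref{insert} is a finite form of the Georgii--Nguyen--Zessin equation \cite{NZ}. Its use here parallels the bounds for repulsive pair potentials in the continuum due to Lieb \cite{Lieb} and to Stucki and Schuhmacher \cite[(2.5) and Theorem 3.1]{SS}. Bounding $Z_n$ from above by discarding the interaction already appears in \cite{YZ}, and bounding it from below by Jensen's inequality is the Gibbs--Bogoliubov method. The closest argument for $\log Z_n$ that we know is that of Liu, Liu and Lu \cite[Section 3.2]{LLL}. For a two-star penalty with power-law scaling, they complete the square in the degrees and apply Jensen's inequality under a suitably tuned Erd\H{o}s--R\'enyi law. They also treat stronger penalties and triangle rewards, which we do not. Our observation is that the scaling of \cite{YZ} calls for neither tuning nor any property of stars. The interaction at an edge is $O(\alpha_n)$, it acts only through other edges, and each of these is present with probability at most $q$. Since $\alpha_nq\to0$ automatically, first-order bounds suffice.

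Section \ref{undirected} treats undirected graphs. It gives the edge probabilities (Theorem \ref{edges}), the log partition function (Theorem \ref{partition}) and the variational quantity that accompanies it (Theorem \ref{variational}). Together these contain Theorems 2.1--2.3 of \cite{YZ}. Section \ref{directed} deduces the results of \cite{YZ} for directed graphs (Theorems \ref{dir} and \ref{poisson}).

\section{Undirected Graphs}\label{undirected}

Let $\Lambda$ be the set of the $N=\binom n2$ unordered pairs of distinct elements of $[n]=\{1,\dots,n\}$, where $n\ge2$. We identify a graph on $[n]$ with its edge set $G\subseteq\Lambda$. Fix finite simple graphs $H_1,\dots,H_k$, and let $t(H_p,G)$ be the proportion of maps $V(H_p)\to[n]$ that send every edge of $H_p$ to an edge of $G$. The random graph $G_n$ has law \eqref{law} with
\begin{equation}\label{model}
w(G)=\exp\Big(n^2\alpha_n\sum_{p=1}^k\beta_p\,t(H_p,G)\Big),
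\end{equation}
and $X_{ij}$ is the indicator that $\{i,j\}\in G_n$. The $\beta_p$ are fixed, and our standing hypothesis is
\begin{equation}\label{hyp}
\beta_1,\dots,\beta_k<0,\qquad 0<\alpha_n\to\infty,\qquad H_1=K_2,\qquad |E(H_p)|\ge2\ \text{ for }p\ge2.
\end{equation}
The last condition is implicit in \cite{YZ}: a further subgraph with one edge would change the value of $\beta_1$, and one with no edges would not affect the law. We write $a_n\sim b_n$ when $a_n/b_n\to1$.

We first collect the terms of the exponent according to the edges they involve. Let $S_p$ be the image of $E(H_p)$ under a uniformly random map $V(H_p)\to[n]$, so that $t(H_p,G)=\Pr(S_p\subseteq G)$. (If the map collapses an edge, then $S_p\not\subseteq\Lambda$.) For $A\subseteq\Lambda$ put
\[
J(A)=n^2\alpha_n\sum_{p=1}^k|\beta_p|\Pr(S_p=A).
\]
Then $J\ge0$, $J(\emptyset)=0$, and
\begin{equation}\label{gas}
w(G)=\exp\Big(-\sum_{A\subseteq G}J(A)\Big),\qquad\quad
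\sum_{A\ni f}J(A)\le D\quad\text{for every }f\in\Lambda,
\end{equation}
where $D=2\alpha_n\sum_p|\beta_p|\,|E(H_p)|$. The inequality holds because each edge of $H_p$ lands on $f$ with probability $2/n^2$.

By symmetry all graphs with one edge have the same weight, which we call $z$. Since $n^2t(H_1,G)=2|G|$ and the parameters are negative,
\begin{equation}\label{small}
z\le q:=e^{2\alpha_n\beta_1},\qquad (1+D)q=O(\alpha_ne^{2\alpha_n\beta_1})\to0 .
\end{equation}
Our first theorem says that the probability of containing a small graph is asymptotically the weight of that graph.

\begin{theorem}\label{edges}
Under \eqref{hyp}, every $F\subseteq\Lambda$ with $m$ edges satisfies
\begin{equation}\label{edgebound}
1-m(1+D)z\le\frac{\PR(F\subseteq G_n)}{w(F)}\le1 .
\end{equation}
Hence, for fixed $m$ and uniformly in $F$, we have $\PR(F\subseteq G_n)\sim w(F)$. If also $\alpha_n=o(n)$, then $\PR(F\subseteq G_n)\sim q^m$. In particular, in that case, for distinct vertices $1,i,j$,
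\begin{equation}\label{meanvar}
\PR(X_{1i}=1)\sim e^{2\alpha_n\beta_1},\qquad
\PR(X_{1i}=X_{1j}=1)\sim e^{4\alpha_n\beta_1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $W(G)\ge0$ be the sum of $J(A)$ over the sets $A$ that meet $F$ and satisfy $\emptyset\ne A\setminus F\subseteq G$. For $G$ disjoint from $F$, \eqref{gas} gives $w(F\cup G)=w(F)w(G)e^{-W(G)}$. Summing over these $G$ and dividing by $Z_n$, we get
\begin{equation}\label{insert}
\PR(F\subseteq G_n)=w(F)\,\EX\big[\mathbf 1_{\{G_n\cap F=\emptyset\}}\,e^{-W(G_n)}\big].
\end{equation}
This proves the upper bound for every $F$. In particular, each edge is present with probability at most $z$.

The integrand in \eqref{insert} is at least $1-|G_n\cap F|-W(G_n)$, and $\EX|G_n\cap F|\le mz$. A set $A$ can contribute to $W(G_n)$ only when a specified edge of $A\setminus F$ is present, so
\[
\EX W(G_n)\le z\sum_{f\in F}\sum_{A\ni f}J(A)\le mDz .
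\]
This proves the lower bound, which tends to $1$ by \eqref{small}.

Finally, for $p\ge2$ the graph $H_p$ has at least three non-isolated vertices, and a homomorphism into $F$ sends each of them to one of at most $2m$ endpoints. Thus $t(H_p,F)\le(2m/n)^3$, and
\begin{equation}\label{weight}
w(F)=q^m e^{O(\alpha_n/n)}
\end{equation}
for fixed $m$. The remaining assertions follow.
\end{proof}

The limits \eqref{meanvar} are Theorems 2.1 and 2.2 of \cite{YZ}, without the hypothesis $n^2q\to0$. The identity \eqref{insert} removes any need to estimate $Z_n$ in their proof.

\begin{remark}
Remark 1 of \cite{YZ} allows separate scalings $\beta_p\alpha_{n,p}$, assuming that $q=e^{2\alpha_{n,1}\beta_1}=o(n^{-2})$ and that $\alpha_{n,p}=o(n^{v_p-2})$ for $p\ge2$. Here $v_p$ is to be read as the number of non-isolated vertices of $H_p$. This case also follows from \eqref{insert}. The integrand equals $1$ on the empty graph, which has probability at least $1-Nq\to1$. Moreover $t(H_p,F)\le(2m/n)^{v_p}$, so $w(F)\sim q^m$.
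\end{remark}

We turn to the log partition function. The terms of \eqref{gas} with $|A|=1$ define an Erd\H{o}s--R\'enyi graph, and we need only the mean of the remaining terms under its law.

\begin{theorem}\label{partition}
Under \eqref{hyp},
\begin{equation}\label{Zbound}
\log(1+z)-Dz^2\le\frac{\log Z_n}{N}\le\log(1+z).
\end{equation}
Hence $\log Z_n\sim n^2z/2$. If also $\alpha_n=o(n)$, then
\begin{equation}\label{Zlimit}
\lim_{n\to\infty}\frac{\log Z_n}{n^2e^{2\alpha_n\beta_1}}=\frac12 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{gas}, $w(G)=z^{|G|}e^{-R(G)}$, where $R(G)=\sum_{A\subseteq G,\,|A|\ge2}J(A)\ge0$. Let $\mathbb E_0$ denote expectation when the edges are present independently with probability $z/(1+z)$. Then
\[
Z_n=(1+z)^N\,\mathbb E_0e^{-R},\qquad
\mathbb E_0R=\sum_{|A|\ge2}J(A)\Big(\frac z{1+z}\Big)^{|A|}\le NDz^2 .
\]
Jensen's inequality and $R\ge0$ give $e^{-\mathbb E_0R}\le\mathbb E_0e^{-R}\le1$, which proves \eqref{Zbound}. Both bounds there are asymptotic to $z$ by \eqref{small}. If $\alpha_n=o(n)$, then $z\sim q$ by \eqref{weight}.
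\end{proof}

Theorem 2.3 of \cite{YZ} asserts \eqref{Zlimit} for the edge-star model when
\[
\alpha_n^{8/5}(\log n)^{1/5}e^{2\alpha_n|\beta_1|}n^{-1/5}\to0 .
\]
This condition forces $\alpha_n=O(\log n)$, so Theorem \ref{partition} applies. The other assertion of that theorem has no growth condition and concerns the Chatterjee--Dembo approximation
\begin{equation}
L_n=\sup_{x\in[0,1]^\Lambda}\Big\{\alpha_n\sum_{p=1}^k\beta_p\,t(H_p,x)-\frac1{n^2}\sum_{f\in\Lambda}I(x_f)\Big\}.
\end{equation}
Here $I(u)=u\log u+(1-u)\log(1-u)$, the array $x$ is viewed as a symmetric matrix with zero diagonal, and $t(H,x)$ is the average of $\prod_{\{a,b\}\in E(H)}x_{\phi(a)\phi(b)}$ over all maps $\phi:V(H)\to[n]$. We did not need $L_n$ to estimate $Z_n$, but it can be estimated in the same way.

\begin{theorem}\label{variational}
Under \eqref{hyp}, with no restriction on the growth of $\alpha_n$,
\begin{equation}
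\lim_{n\to\infty}\frac{L_n}{e^{2\alpha_n\beta_1}}=\frac12 .
\end{equation}
\end{theorem}

\begin{proof}
The expression to be maximized equals
\[
\frac1{n^2}\sum_{f\in\Lambda}\big(x_f\log q-I(x_f)\big)-\alpha_n\sum_{p\ge2}|\beta_p|\,t(H_p,x).
\]
The concave function $u\log q-I(u)$ takes its maximum $\log(1+q)$ at $u=q/(1+q)$. The subtracted sum is always nonnegative. When every $x_f$ equals $q/(1+q)$, it is at most $Dq^2$, because each $H_p$ in it has at least two edges. Therefore
\[
\frac N{n^2}\log(1+q)-Dq^2\le L_n\le\frac N{n^2}\log(1+q).
\]
Divide by $q$ and use \eqref{small}.
\end{proof}

\begin{remark}
In the edge-$p$-star model with $p\ge2$, there are two homomorphisms from the star to a graph with one edge, so $z=q\exp(2\beta_2\alpha_nn^{1-p})$. By Theorem \ref{partition}, the limit \eqref{Zlimit} holds in this model if and only if $\alpha_n=o(n^{p-1})$. Taking $p=2$ shows that the condition $\alpha_n=o(n)$ for \eqref{Zlimit} cannot be weakened in general.
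\end{remark}

\section{Directed Graphs}\label{directed}

Now let $\Lambda=[n]\times[n]$ and $N=n^2$, so that a subset $G\subseteq\Lambda$ is a directed graph, with loops allowed as in \cite{YZ}. Write $d_i(G)$ for the out-degree of vertex $i$. The outward star model is the law \eqref{law} with
\begin{equation}\label{dirmodel}
w(G)=\exp\Big(n^2\alpha_n\sum_{p=1}^k\beta_p\,s_p(G)\Big),\qquad
s_p(G)=n^{-p-1}\sum_{i=1}^nd_i(G)^p .
\end{equation}
Every graph with one directed edge has weight
\[
z=\exp\Big(\alpha_n\sum_{p=1}^k\beta_pn^{1-p}\Big).
\]
The proofs of \eqref{edgebound} and \eqref{Zbound} used only \eqref{gas}, with $J\ge0$ and $J(\emptyset)=0$, and the common value $z$ of the one-edge weights. So they carry over once \eqref{gas} has been checked.

\begin{theorem}\label{dir}
In the model \eqref{dirmodel}, let $\beta_1,\dots,\beta_k<0$ and $0<\alpha_n\to\infty$. For fixed $m$, uniformly over sets $F$ of $m$ directed edges,
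\begin{equation}\label{dir1}
\PR(F\subseteq G_n)\sim w(F),\qquad \log Z_n\sim n^2z .
\end{equation}
If also $\alpha_n=o(n)$, then
\begin{equation}\label{dir2}
\PR(F\subseteq G_n)\sim e^{m\alpha_n\beta_1},\qquad \log Z_n\sim n^2e^{\alpha_n\beta_1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $S_p=\{(i,j_1),\dots,(i,j_p)\}$, where $i,j_1,\dots,j_p$ are independent and uniform in $[n]$. Then $s_p(G)=\Pr(S_p\subseteq G)$, and $\Pr(f\in S_p)\le p/n^2$ for each $f\in\Lambda$. With $J$ defined as before, \eqref{gas} holds with $D=\alpha_n\sum_pp|\beta_p|$. Since $z\le e^{\alpha_n\beta_1}$, we have $(1+D)z\to0$, so \eqref{edgebound} and \eqref{Zbound} give \eqref{dir1}. Also $n^2s_1(F)=m$, and $n^2s_p(F)\le m^p/n$ for $p\ge2$. Hence $w(F)=e^{m\alpha_n\beta_1+O(\alpha_n/n)}$, which gives \eqref{dir2}.
\end{proof}

The cases $m=1,2$ of \eqref{dir2} are Theorems 3.1 and 3.2 of \cite{YZ}, without the hypothesis $ne^{\alpha_n\beta_1}\to0$. The case $m=1$ of \eqref{dir1} is their Theorem 3.4, without the lower bound on $\alpha_n/n$. Their Theorem 3.3 concerns a finite limiting mean degree. To recover it we use the method of factorial moments \cite[Section 6.1]{JLR}: nonnegative integer random variables whose $m$th factorial moments tend to $\lambda^m$ for every $m\ge1$ converge in distribution to $\mathrm{Poisson}(\lambda)$.

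\begin{theorem}\label{poisson}
In the model \eqref{dirmodel}, let $\beta_1,\dots,\beta_k<0$ and $ne^{\alpha_n\beta_1}\to\lambda\in(0,\infty)$. For fixed $m$, any $m$ distinct directed edges are all present with probability asymptotic to $(\lambda/n)^m$. The out-degree of a given vertex converges in distribution to $\mathrm{Poisson}(\lambda)$.
\end{theorem}

\begin{proof}
The hypothesis gives $\alpha_n\sim(\log n)/|\beta_1|$, so \eqref{dir2} applies and proves the first claim. The $m$th factorial moment of the out-degree is a sum of $n(n-1)\cdots(n-m+1)$ such probabilities, and therefore tends to $\lambda^m$.
\end{proof}

\end{document}
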